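\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LMSE}{\mathtt{LMSE}}
\newcommand{\SNR}{\mathtt{SNR}}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Differentially Private Secure Multiplication:\\ A Short Proof by Additive Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two real numbers are to be multiplied by $N$ nodes in such a way that the data of any $t$ nodes is differentially private. Cadambe, Devulapalli, Jeong and Calmon determined the least mean squared error for this task when $t<N\le 2t$. We give a short, self-contained proof of their theorem, in both its signal-to-noise and its differential privacy form. The new ingredient is a coding scheme in which each node receives a common private estimate of each input, plus an additive share of that input divided by the node's decoding weight. Its accuracy follows from one algebraic identity, and its privacy from the fact that every coalition misses a share. No coding matrix, interpolation, coupled limits or case distinction is needed. The converse is reduced to one application of the Cauchy--Schwarz inequality.
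\end{abstract}

\section{Introduction}

In secure multiplication, inputs $A$ and $B$ are encoded across $N$ nodes, each node multiplies the two values it holds, and a decoder combines the results linearly. With Shamir's secret sharing \cite{Shamir}, as used by Ben-Or, Goldwasser and Wigderson \cite{BGW}, the decoder recovers $AB$ exactly and no $t$ nodes learn anything, provided that $N\ge 2t+1$.

Cadambe, Devulapalli, Jeong and Calmon \cite{CDJC} asked what remains possible over the reals with fewer nodes, if secrecy is relaxed to $\epsilon$-differential privacy (DP) \cite{DMNS}. Let $\sigma^*(\epsilon)^2$ be the least variance of an additive noise that makes a single number $\epsilon$-DP. Their main theorem says that, for $t<N\le 2t$ and independent inputs with second moments at most $\eta$, the infimum of the worst-case mean squared error is
\begin{equation}\label{eq:main}
\left(\frac{\eta\,\sigma^*(\epsilon)^2}{\eta+\sigma^*(\epsilon)^2}\right)^{2}.
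\end{equation}
Their achievability proof uses three layers of noise whose magnitudes are tuned against one another. Hu and Cadambe \cite{HC25,HC26} later gave proofs based on encoding polynomials, as part of more general results. This paper shows that plain additive secret sharing suffices, and that the analysis then takes a few lines.

\section{Summary of Main Results and Key Ideas}
\label{sec:summary}

The quantity inside the parentheses in \eqref{eq:main} is the error of the best linear estimate $\hat A$ of $A$ from one $\epsilon$-DP observation $A+R$. So \eqref{eq:main} is the second moment of the product of residuals $(A-\hat A)(B-\hat B)$, as Hu and Cadambe observed \cite[Sec.~III-A]{HC26}. Both halves of the proof use such a product.

\subsubsection*{High-level description of the scheme}
Split the inputs into very noisy additive shares, $A=\sum_i A_i$ and $B=\sum_i B_i$. Choose decoding weights $w_1,\dots,w_N$ that are all large in absolute value and sum to $-1$. Node $i$ receives $\hat A+A_i/w_i$ and $\hat B+B_i/w_i$. The decoder then obtains
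\[
\sum_{i=1}^N w_i\Big(\hat A+\frac{A_i}{w_i}\Big)\Big(\hat B+\frac{B_i}{w_i}\Big)
=AB-(A-\hat A)(B-\hat B)+\sum_{i=1}^N\frac{A_iB_i}{w_i},
\]
and the last sum vanishes as the weights grow. A coalition that misses a node knows at most $\hat A$ and an incomplete set of shares of $A$, which is barely more than $\hat A$ alone. This privacy bound does not involve the weights. We can therefore fix the noise first and enlarge the weights afterwards.

\subsubsection*{High-level description of the converse}
If $N\le 2t$, the nodes split into two coalitions. Let $U$ be the residual of the first in estimating $A$, and let $V$ be the residual of the second in estimating $B$. Then $UV$ is orthogonal to the output of every node, so the decoder misses the component of $AB$ along $UV$. That component is $UV$ itself.

\subsection{Related Work}

\noindent\textbf{Earlier achievability proofs.}
The proof in \cite{CDJC} uses a coding matrix subject to two rank conditions, and two scales with $\alpha_2^2\ll\alpha_1\ll\alpha_2$. It distinguishes two kinds of coalition, and analyzes each of them twice, once for each privacy metric. Accuracy comes from the asymptotics of a ratio of determinants. In \cite{HC25}, which also handles erasures and adversaries, the layers become coefficients of a polynomial. Privacy is proved there by inverting the coalition's coding matrix, with $t=1$ treated separately, and accuracy by interpolation and a ratio of determinants. The closest work is \cite{HC26}, which treats any number of factors. It replaces the determinants by the product of residuals, but retains the polynomials, the two coupled scales and the recovery of coefficients.

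We take from \cite{CDJC} the idea of giving all nodes nearly the same private value and hiding further information in small perturbations of it. We take from \cite{HC26} the decoding target $AB-(A-\hat A)(B-\hat B)$. What is new is the choice of the perturbations as additive shares divided by the decoding weights. This choice reaches the target in one step and separates privacy from accuracy.

\noindent\textbf{Earlier converse proofs.}
The converse of \cite{CDJC}, which is extended to more factors in \cite{HC26}, also splits the nodes in two. It whitens the noise, constructs a null vector with a large first coordinate, and compares two norms of an error matrix. Sec.~\ref{sec:converse} is a shorter, coordinate-free form of that argument, in which a residual plays the role of the null vector. We claim no new idea there.

\noindent\textbf{Secure computation and bilinear algorithms.}
Additive sharing is folklore, and multiplying shares by commonly known masked values is familiar from Beaver's protocol \cite{Beaver}. Suppressing a second-order term by scaling is the device behind approximate bilinear algorithms \cite{Bini}. That two coalitions covering all nodes obstruct multiplication is classical for perfect secret sharing; see \cite{CDM,BIW}.

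\section{System Model and Statement of Main Results}

The model and the results of this section are those of \cite[Sec.~III]{CDJC}. We write $\|X\|=\E[X^2]^{1/2}$.

\subsection{System Model}
\label{sec:model}

Let $N$ and $t$ be positive integers. In a \emph{coding scheme}, node $i\in\{1,\dots,N\}$ receives
\begin{equation}\label{eq:model}
\tilde A_i=a_iA+\tilde R_i,\qquad \tilde B_i=b_iB+\tilde S_i
\end{equation}
and outputs $\tilde C_i=\tilde A_i\tilde B_i$. The decoder returns $\tilde C=w_0+\sum_{i=1}^N w_i\tilde C_i$. Here $a_i,b_i,w_i$ are real constants, and the three vectors $(A,B)$, $(\tilde R_i)_i$ and $(\tilde S_i)_i$ are independent. The error of the scheme is $\LMSE=\|AB-\tilde C\|^2$. We take the noise to have finite variance, as the covariance matrices in \cite{CDJC} presuppose. Appendix~\ref{app:infinite} shows that dropping this condition does not affect the DP converse.

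\begin{assumption}\label{ass}
The inputs $A$ and $B$ are independent, and $\E[A^2],\E[B^2]\le\eta$ for a given $\eta>0$.
\end{assumption}

We call such inputs \emph{standard} if both have mean $0$ and variance exactly $\eta$. A \emph{coalition} is a set $\T$ of at most $t$ nodes. We write $\tilde A_\T=(\tilde A_i)_{i\in\T}$, and similarly $\tilde B_\T$.

\begin{definition}[$t$-node $\epsilon$-DP]
A randomized map $M$ on $\mathbb R$ is $\epsilon$-DP if $\mathbb P(M(x)\in E)\le e^\epsilon\,\mathbb P(M(x')\in E)$ for all Borel sets $E$ and all $|x-x'|\le1$. A noise variable $R$ is $\epsilon$-DP if $x\mapsto x+R$ is. A scheme satisfies $t$-node $\epsilon$-DP if $x\mapsto(a_ix+\tilde R_i)_{i\in\T}$ and $x\mapsto(b_ix+\tilde S_i)_{i\in\T}$ are $\epsilon$-DP for every coalition $\T$.
\end{definition}

We use three textbook facts \cite{DR}. A fixed function of an $\epsilon$-DP map is $\epsilon$-DP (post-processing). The parameters of independently randomized maps add when the maps are released together (composition). Laplace noise of variance $2/\epsilon^2$ is $\epsilon$-DP.

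\subsection{Signal-to-Noise Ratios}

Let $\mse(X\mid\vec y)$ be the squared $L^2$ distance from $X$ to the span of the constant $1$ and the entries of $\vec y$.

\begin{definition}[Privacy and accuracy signal-to-noise ratios]\label{def:snr}
For standard inputs and zero-mean noise,
\[
1+\SNR_p=\max_{|\T|\le t}\ \max\left\{\frac{\eta}{\mse(A\mid\tilde A_\T)},\ \frac{\eta}{\mse(B\mid\tilde B_\T)}\right\},
\qquad
1+\SNR_a=\frac{\eta^2}{\mse(AB\mid\tilde C_1,\dots,\tilde C_N)},
\]
where a zero denominator gives $+\infty$.
\end{definition}

In \cite{CDJC} these quantities are written as ratios of determinants. The following standard formula shows that the two definitions agree whenever the ratios are defined.

\begin{lemma}\label{lem:est}
Let $\vec y=\vec\nu X+\vec z$, where $\vec\nu$ is constant, $X$ and $\vec z$ are uncorrelated with mean zero, $X$ has variance $v>0$, and $\vec z$ has nonsingular covariance matrix $\mathbf K$. Then
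\[
\frac{v}{\mse(X\mid\vec y)}=1+v\,\vec\nu^{\,T}\mathbf K^{-1}\vec\nu=\frac{\det(\mathbf K+v\,\vec\nu\vec\nu^{\,T})}{\det\mathbf K}.
\]
\end{lemma}
\begin{proof}
Put $q=v\vec\nu^{\,T}\mathbf K^{-1}\vec\nu$. The estimate $v\vec\nu^{\,T}\mathbf K^{-1}\vec y/(1+q)$ has error $(X-v\vec\nu^{\,T}\mathbf K^{-1}\vec z)/(1+q)$. This error is orthogonal to $1$ and $\vec y$, and has variance $v/(1+q)$. The second equality is the matrix determinant lemma.
\end{proof}

We also need the one-dimensional case in the form
\begin{equation}\label{eq:D}
D(v):=\min_{k\in\mathbb R}\big[(1-k)^2\eta+k^2v\big]=\frac{\eta v}{\eta+v},
\qquad\text{with minimizer } k=\frac{\eta}{\eta+v}.
\end{equation}

\subsection{Statement of Main Results}

For $\epsilon>0$, let $\sigma^*(\epsilon)^2$ be the infimum of the variances of $\epsilon$-DP noise variables. Geng and Viswanath \cite{GV} showed that\footnote{The expression printed in \cite{CDJC} differs from this one. It exceeds the Laplace variance $2/\epsilon^2$ for small $\epsilon$, so it appears to be a misprint. The theorems are stated in terms of the infimum and are unaffected.}
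\begin{equation}\label{eq:GV}
\sigma^*(\epsilon)^2=\frac{\big(b(1+b)/2\big)^{2/3}+b}{(1-b)^2},\qquad b=e^{-\epsilon}.
\end{equation}
We use only that $\sigma^*$ is continuous from the left. This is evident from \eqref{eq:GV}, and Appendix~\ref{app:cont} also proves it from the definition.

\begin{theorem}\label{thm:ach}
Let $N>t$. For all $s,\delta>0$, some $N$-node scheme has $\SNR_p=s$ and $\SNR_a\ge 2s+s^2-\delta$.
\end{theorem}

\begin{corollary}\label{cor:ach}
Let $N>t$.\footnote{In \cite{CDJC} this corollary is printed with the hypothesis $N\le 2t$. It is proved there for $N>t$, which is the intended hypothesis.} For all $\epsilon,\delta>0$, some $N$-node scheme satisfies $t$-node $\epsilon$-DP and, for all inputs obeying Assumption~\ref{ass},
\[
\LMSE\le\frac{\eta^2\sigma^*(\epsilon)^4}{(\eta+\sigma^*(\epsilon)^2)^2}+\delta .
\]
\end{corollary}

\begin{theorem}\label{thm:conv}
Let $N\le2t$. Every $N$-node scheme has $\SNR_a\le 2\,\SNR_p+\SNR_p^2$.
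\end{theorem}

\begin{corollary}\label{cor:conv}
Let $N\le 2t$. For every $N$-node scheme that satisfies $t$-node $\epsilon$-DP, and for all standard inputs,
\[
\LMSE\ge\frac{\eta^2\sigma^*(\epsilon)^4}{(\eta+\sigma^*(\epsilon)^2)^2}.
\]
\end{corollary}

For $t<N\le2t$, the two corollaries give \eqref{eq:main}, and the two theorems give the optimal trade-off
\[
\boxed{\,1+\SNR_a=(1+\SNR_p)^2.\,}
\]

\section{Achievability: Proofs of Theorem \ref{thm:ach} and Corollary \ref{cor:ach}}
\label{sec:ach}

\subsection{Description of Coding Scheme}

Let $R,Z_1,\dots,Z_N$ be zero-mean variables, independent of each other and of the inputs. Let $R$ have variance $\sigma^2>0$, and let each $Z_i$ have variance $\tau^2>0$. With $c=\eta/(\eta+\sigma^2)$, define the estimate and the shares
\begin{equation}\label{eq:shares}
\hat A=c\,(A+R),\qquad A_i=Z_i+\frac{A-Z_1-\dots-Z_N}{N},
\end{equation}
so that $\sum_iA_i=A$. Define $\hat B$ and $B_i$ from $B$ in the same way, with an independent copy of the noise.

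For a positive integer $n$, take the decoding weights
\[
w_0=0,\qquad w_1=\dots=w_{N-1}=n,\qquad w_N=-1-(N-1)n .
\]
Then $\sum_{i=1}^Nw_i=-1$. Since $N\ge2$, we also have $|w_i|\ge n$ for $1\le i\le N$. Node $i$ receives
\begin{equation}\label{eq:scheme}
\tilde A_i=\hat A+\frac{A_i}{w_i},\qquad \tilde B_i=\hat B+\frac{B_i}{w_i}.
\end{equation}
This is of the form \eqref{eq:model}, with $a_i=b_i=c+1/(Nw_i)$ and $\tilde R_i=cR+(Z_i-\bar Z)/w_i$, where $\bar Z=\frac1N\sum_kZ_k$.

\subsection{Privacy Analysis}

By symmetry we consider only $A$. Since $N>t$, a coalition $\T$ misses some node $j$. By \eqref{eq:shares} and \eqref{eq:scheme}, each $\tilde A_i$ with $i\ne j$ is a fixed linear combination of
\begin{equation}\label{eq:view}
A+R,\qquad A-Z_j,\qquad (Z_k)_{k\ne j}.
\end{equation}
This list consists of two independently perturbed copies of $A$ and of noise independent of both. Lemma~\ref{lem:est}, applied to the list with its diagonal noise covariance, gives
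\begin{equation}\label{eq:privSNR}
\SNR_p\le\frac{\eta}{\sigma^2}+\frac{\eta}{\tau^2}.
\end{equation}
Composition and post-processing, applied to the same list, give:
\begin{equation}\label{eq:privDP}
\text{if $R$ is $\epsilon_1$-DP and each $-Z_j$ is $\epsilon_2$-DP, the scheme satisfies $t$-node $(\epsilon_1+\epsilon_2)$-DP.}
\end{equation}
Both statements hold for every $n$.

\subsection{Accuracy Analysis}

We have $w_i\tilde C_i=w_i\hat A\hat B+\hat AB_i+A_i\hat B+A_iB_i/w_i$. Summing over $i$ gives $\tilde C=-\hat A\hat B+\hat AB+A\hat B+\sum_iA_iB_i/w_i$, that is,
\begin{equation}\label{eq:identity}
AB-\tilde C=(A-\hat A)(B-\hat B)-\sum_{i=1}^N\frac{A_iB_i}{w_i}.
\end{equation}
Under Assumption~\ref{ass},
\[
\|A-\hat A\|^2=(1-c)^2\E[A^2]+c^2\sigma^2\le D(\sigma^2),\qquad
\|A_i\|^2=\frac{\E[A^2]}{N^2}+\Big(1-\frac1N\Big)\tau^2\le\eta+\tau^2,
\]
and the same bounds hold for $B$. The two factors of each product on the right of \eqref{eq:identity} are independent, so the triangle inequality yields
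\begin{equation}\label{eq:acc}
\sqrt{\LMSE}\ \le\ D(\sigma^2)+\frac{N(\eta+\tau^2)}{n}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:ach}}

For $0<\gamma<s$, take $\sigma^2=\eta/(s-\gamma)$ and $\tau^2=\eta/\gamma$. Then $\SNR_p\le s$ by \eqref{eq:privSNR}, and $D(\sigma^2)=\eta/(1+s-\gamma)$. Choose $\gamma$ small and then $n$ large. For standard inputs, \eqref{eq:acc} gives
\[
1+\SNR_a\ \ge\ \eta^2/\LMSE\ \ge\ (1+s)^2-\delta .
\]

It remains to turn $\SNR_p\le s$ into an equality, which we do by reducing the noise. Since $\sum_iw_i\tilde R_i=-cR$, the span of the $\tilde R_i$ contains $R$ and every $Z_i-\bar Z$, and so has dimension $N$. Their covariance matrix $\mathbf K$ is therefore nonsingular. Multiply all $\tilde R_i$ and $\tilde S_i$ by $\kappa\in(0,1]$. By Lemma~\ref{lem:est}, this multiplies $\SNR_p$, which is positive because $a_1>0$, by $\kappa^{-2}$. Hence some $\kappa$ gives $\SNR_p=s$. The error of the same decoder does not increase, because it is a sum of three orthogonal terms proportional to $1$, $\kappa$ and $\kappa^2$. \hfill$\square$

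\subsection{Proof of Corollary \ref{cor:ach}}

For $0<\gamma<\epsilon$, let $R$ be a zero-mean $(\epsilon-\gamma)$-DP noise with variance $\sigma^2\le\sigma^*(\epsilon-\gamma)^2+\gamma$. Let the $Z_i$ be Laplace with variance $2/\gamma^2$. By \eqref{eq:privDP}, the scheme satisfies $t$-node $\epsilon$-DP. The function $D$ is continuous and increasing, and $\sigma^*$ is continuous from the left. So for $\gamma$ small and then $n$ large, \eqref{eq:acc} gives $\LMSE\le D(\sigma^*(\epsilon)^2)^2+\delta$ for all inputs obeying Assumption~\ref{ass}. \hfill$\square$

\begin{remark}
The determinant ratios of \cite{CDJC} are all defined for this scheme. Indeed, $\mathbf K$ is positive definite, and the covariance matrix of $(\tilde C_i-a_ib_iAB)_i$ dominates the entrywise square of $\mathbf K$, which is positive definite by Schur's product theorem. Also, every $a_i$ is nonzero for large $n$. One may then normalize to $a_i=b_i=1$ by rescaling each node's inputs and its weight.
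\end{remark}

\section{Proofs of Theorem \ref{thm:conv} and Corollary \ref{cor:conv}}
\label{sec:converse}

Let the inputs be standard. Since $N\le2t$, we can fix a coalition $\T$ whose complement $\T^c$ is also a coalition.

\begin{lemma}\label{lem:conv}
Every affine decoder satisfies $\|AB-\tilde C\|^2\ge\mse(A\mid\tilde A_\T)\,\mse(B\mid\tilde B_{\T^c})$.
\end{lemma}
\begin{proof}
Let $U$ be $A$ minus its orthogonal projection on the span of $1$ and $\tilde A_\T$. Let $V$ be $B$ minus its orthogonal projection on the span of $1$ and $\tilde B_{\T^c}$. Since $(A,(\tilde R_i)_i)$ is independent of $(B,(\tilde S_i)_i)$,
\[
\E[UV]=0,\qquad
\E[UV\tilde C_i]=\E[U\tilde A_i]\,\E[V\tilde B_i]=0,\qquad
\E[UVAB]=\E[UA]\,\E[VB]=\|U\|^2\|V\|^2 .
\]
In the middle equation, the first factor vanishes for $i\in\T$ and the second for $i\in\T^c$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
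\|U\|^2\|V\|^2=\E\big[UV(AB-\tilde C)\big]\le\|U\|\,\|V\|\,\|AB-\tilde C\| .
\end{equation}
Hence $\|AB-\tilde C\|^2\ge\|U\|^2\|V\|^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Definition~\ref{def:snr}, both factors in Lemma~\ref{lem:conv} are at least $\eta/(1+\SNR_p)$. Taking the best decoder gives $1+\SNR_a\le(1+\SNR_p)^2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:conv}}
\label{sec:corconv}

An affine function of $\tilde A_\T$ has the form $kA+W$, where $k$ is a constant and $W$ is the same affine function of $(\tilde R_i)_{i\in\T}$. If $k\ne0$, then $x\mapsto x+W/k$ is $\epsilon$-DP by post-processing, so $\E[W^2]\ge k^2\sigma^*(\epsilon)^2$. This inequality is trivial if $k=0$. By \eqref{eq:D},
\[
\|A-(kA+W)\|^2=(1-k)^2\eta+\E[W^2]\ \ge\ D(\sigma^*(\epsilon)^2).
\]
The same holds for $B$ and $\T^c$. Thus both factors in Lemma~\ref{lem:conv} are at least $D(\sigma^*(\epsilon)^2)$. \hfill$\square$

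\section{Conclusion}

The trade-off of \cite{CDJC} follows from two facts about a product of residuals. By \eqref{eq:identity}, a decoder with $t+1$ nodes can recover, to any accuracy, all of $AB$ except such a product. By \eqref{eq:CS}, a decoder with $2t$ nodes must miss one. Like the earlier schemes, \eqref{eq:scheme} relies on cancellation between large terms, so it calls for high precision near the optimum. We have not revisited the precision analysis and the matrix extension of \cite{CDJC}, or the generalizations in \cite{HC25,HC26}.

\appendices

\section{Left Continuity of $\sigma^*$ without the Closed Form}
\label{app:cont}

This appendix is needed only by a reader who prefers not to quote \eqref{eq:GV}. Let $R$ be a zero-mean $\epsilon$-DP noise of finite variance, and let $L$ be an independent Laplace variable of variance $8/\epsilon^2$. Let $\mu$ and $\lambda$ be the laws of $R$ and $R+L$. Then $\lambda$ is $(\epsilon/2)$-DP, and for every Borel set $E$,
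\[
\lambda(E)=\E[\mu(E-L)]\ge\rho\,\mu(E),\qquad\text{where }\rho=e^{-\epsilon}\,\mathbb P(|L|\le1)\in(0,1).
\]
For $0<p<1$, put $\pi=(1-p)\mu+p\lambda$, so that $\lambda\ge\rho\pi$. For $|h|\le1$,
\[
\pi(E+h)\le e^\epsilon\pi(E)-p\,(e^\epsilon-e^{\epsilon/2})\,\lambda(E)
\le\big[e^\epsilon-p\rho\,(e^\epsilon-e^{\epsilon/2})\big]\,\pi(E).
\]
Thus $\pi$ is $(\epsilon-\gamma)$-DP for all small $\gamma>0$. For these $\gamma$,
\[
\sigma^*(\epsilon)^2\le\sigma^*(\epsilon-\gamma)^2\le\Var R+p\Var L .
\]
The right side can be made arbitrarily close to $\sigma^*(\epsilon)^2$ by the choice of $R$ and $p$.

\section{Noise of Infinite Variance}
\label{app:infinite}

We show that Corollary~\ref{cor:conv} holds with no moment condition on the noise. Identify variables that agree almost surely. We may assume that $\LMSE<\infty$.

Let $\mathcal V$ be the span of $1,A,\tilde A_1,\dots,\tilde A_N$, and let $\mathcal H\subseteq\mathcal V$ be the span of $1$ and $\tilde A_\T$. Let $U$ be $A$ minus its projection on $\mathcal H\cap L^2$. The functional $F\mapsto\E[UF]$ on $\mathcal V\cap L^2$ vanishes on $\mathcal H\cap L^2$, so it extends to a linear functional $\phi$ on $\mathcal V$ that vanishes on $\mathcal H$. Define $\mathcal W$, $V$ and $\psi$ in the same way from $B$ and $\T^c$. The calculation in Sec.~\ref{sec:corconv} still gives $\|U\|^2,\|V\|^2\ge D(\sigma^*(\epsilon)^2)$, so it suffices to prove the equality in \eqref{eq:CS}.

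Consider the tensor
\[
\Delta=A\otimes B-w_0\,(1\otimes1)-\sum_{i=1}^N w_i\,\tilde A_i\otimes\tilde B_i\ \in\ \mathcal V\otimes\mathcal W .
\]
Write it as $\sum_{k=1}^rF_k\otimes G_k$ with $r$ minimal, so that both families $(F_k)$ and $(G_k)$ are linearly independent. Then $\sum_kF_kG_k=AB-\tilde C$ lies in $L^2$. By independence and Fubini's theorem, the vector $(G_1,\dots,G_r)$ lies almost surely in the subspace $\{g\in\mathbb R^r:\sum_kg_kF_k\in L^2\}$. As the $G_k$ are linearly independent, this subspace is all of $\mathbb R^r$. Hence every $F_k$ is in $L^2$, and by symmetry so is every $G_k$. Therefore
\[
\E\big[UV(AB-\tilde C)\big]=\sum_{k=1}^r\phi(F_k)\,\psi(G_k)=(\phi\otimes\psi)(\Delta)=\phi(A)\,\psi(B)=\|U\|^2\|V\|^2 .
\]

\end{document}
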